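# Free Material Optimization for Shells with a Parabolic Line: the Exponent 14/19

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how stiff Free Material Optimization (FMO) can make a thin Naghdi shell whose smooth midsurface has Gaussian curvature $K$ of both signs. Let $t$ be the thickness and $V$ the amount of material. Suppose that a unit normal force is concentrated at a point where $K$ vanishes but its derivative in the asymptotic direction does not. For small $t$, every design then has compliance at least $c\,t^{-14/19}/V$. This holds for all boundary supports, and also for three-dimensional designs. The exponent is sharp for totally clamped shells on which some smooth positive multiple of $K$ has nonzero derivative in every asymptotic direction. If the pointwise bound on the material is large enough, these shells carry any surface load of total magnitude one with compliance $O(t^{-14/19}/V)$. The upper bound follows from a Korn inequality in the maximum norm for shells of mixed type.

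**Keywords:** Free Material Optimization, Shells of Mixed Type, Lower Bounds, Korn's Inequality, Tricomi Equation.

## 1 Introduction

Free Material Optimization treats the whole elasticity tensor as a design variable and measures its cost by the trace [2]. Its optimal value is therefore a benchmark for more restricted design methods. Gaile [9] formulated the single load problem for Naghdi shells, proved that it has a solution and derived an equivalent semidefinite program. These results concern a fixed thickness $t$ and a fixed pointwise bound $\rho^+$ on the material, and they do not say how stiff the optimal shell is. One may hope to improve it by raising $\rho^+$, or by letting the material vary through the thickness as in [17]. We determine how far such improvements can go for an open class of shells whose curvature changes sign.

For homogeneous shells the influence of curvature has been studied in detail. The constant in Korn's first inequality has order $t$ for elliptic shells, $t^{4/3}$ for hyperbolic shells [11] and $t^{3/2}$ for cylinders and cones [10]. Singular loads on hyperbolic shells produce layers of width $t^{1/3}$ along the asymptotic curves [15]. The work closest to ours is that of Chen and Yao [6, 7]. For certain shells of mixed type they find the same Korn exponent $4/3$ as for hyperbolic shells. All these Korn inequalities use $L^2$ norms, whereas an optimal design is governed by the maximum of the strains. We know of no earlier thickness scaling law for optimally designed shells of mixed type.

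In this article we show that, for optimal designs, the parabolic line has an exponent of its own. Theorem 1 gives the lower bound $t^{-14/19}/V$ for a force at an ordinary parabolic point, as defined in Section 2. Theorems 2 and 3 give the matching upper bound for totally clamped shells that satisfy the monotonicity condition (A) of Section 4, provided $\rho^+$ is large enough. On the same shells, loads at a fixed distance from the parabolic line cost only $O(t^{-2/3}/V)$. The line is thus strictly weaker than the hyperbolic region, and the weakest zone has width of order $t^{4/19}$. Parabolic points that are not ordinary are not treated.

The reason for the exponent is that the parabolic line is a caustic of the membrane equations. A wave of frequency $\lambda$ with bounded membrane strain has deflection of order $\lambda$ in the hyperbolic region and $\lambda^{7/6}$ on the caustic. Its bending strain is affordable as long as $t\lambda^{19/6}\le1$. This allows a deflection $t^{-7/19}$, whose square is the order of the compliance.

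Several ingredients are classical. Lower bounds from displacements with bounded strain go back to Michell [13]. The corresponding duality for designs without a pointwise bound is due to Bouchitté and Buttazzo [5]; see [4] for free materials. The normal form in Lemma 1 is Cibrario's [8], and our proof follows the idea in [1]. Airy functions at a caustic are used as in [12], and Lemma 3 uses Carleman's method.

**Table of frequently used symbols**

| Symbol | Description | Place of definition |
|---|---|---|
| $b$, $K$ | second fundamental form, Gaussian curvature | Sect. 2 |
| $v$, $w$, $\theta$ | tangential and normal displacement, rotation | Sect. 2 |
| $\gamma$, $\chi$, $\zeta$ | membrane, bending and shear strain | (1) |
| $E$ | combined size of the strains | (2) |
| $\mathcal L$, $\mathcal T$ | reduced membrane operator, Tricomi system | (5), (6) |
| $\rho$, $V$, $\rho^+$ | material density and its bounds | (7) |
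| $\mathrm{opt}$ | optimal compliance | Sect. 3 |
| $\Delta_\lambda$ | dyadic frequency projection in $x$ | Sect. 4 |
| $[v]_{\lambda,y}$ | weighted size of $\Delta_\lambda v$ | (13) |

## 2 Naghdi Shells with a Parabolic Line

Let $\hat\omega$ be the image of a connected open subset of $\mathbb R^2$ under a $C^\infty$ embedding into $\mathbb R^3$. The midsurface $\omega$ is a Lipschitz domain with compact closure in $\hat\omega$. We write $a_3$ for the unit normal, $b_{\alpha\beta}$ and $c_{\alpha\beta}$ for the second and third fundamental forms, and $\Gamma^\mu_{\alpha\beta}$ for the Christoffel symbols.

A state $U=(u,\theta)$ consists of a displacement $u=v+wa_3$, with $v$ tangential, and a tangential field $\theta$. The space $\mathcal U$ consists of the states of class $H^1$ that vanish on the clamped part $\partial\omega_0$ of the boundary. With $e(v)_{\alpha\beta}=\frac12(v_{\alpha|\beta}+v_{\beta|\alpha})$, the strains are

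$$
\begin{aligned}
\gamma_{\alpha\beta}&=e(v)_{\alpha\beta}-b_{\alpha\beta}w,\\
\chi_{\alpha\beta}&=e(\theta)_{\alpha\beta}-\tfrac12\big(b^\mu_\beta v_{\mu|\alpha}+b^\mu_\alpha v_{\mu|\beta}\big)+c_{\alpha\beta}w,\\
\zeta_\alpha&=\tfrac12\big(\theta_\alpha+\partial_\alpha w+b_\alpha^\mu v_\mu\big).
\end{aligned}\tag{1}
$$

We measure them together by

$$
E=E(U)=\Big(|\gamma|^2+\frac{t^2}{12}|\chi|^2+|\zeta|^2\Big)^{1/2}.\tag{2}
$$

The constants implied by $\lesssim$ and $O(\cdot)$ may depend on the geometry. They never depend on the thickness, the frequency $\lambda$, the load or the design.

A tangent vector $X\ne0$ is *asymptotic* if $b(X,X)=0$. A point with $K=0$ is an *ordinary parabolic point* if $dK(X)\neq0$ for every asymptotic vector $X$ at that point. In this case $b$ has rank one, and $\{K=0\}$ is locally a smooth curve transversal to the asymptotic direction. The following lemma is proved in Appendix A.

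**Lemma 1.** *Let $\Sigma$ be a compact arc or a closed curve of ordinary parabolic points. Near $\Sigma$ there are smooth coordinates $(s,n)$ and $(x,y)$, with $s$ and $x$ periodic if $\Sigma$ is closed, such that $n=K$, $y$ is a smooth positive multiple of $K$, and*

$$
b=b_0\,(ds^2+nk\,dn^2)=b_{11}\big(dx^2+2k_1\,dx\,dy+(y+k_2)\,dy^2\big).\tag{3}
$$

*All coefficients are smooth, $b_0$ and $b_{11}$ do not vanish, $k>0$, and $k_1=k_2=0$ for $y\le0$.*

In the coordinates $(x,y)$, the first line of (1) is equivalent to

$$
b_{11}w=\partial_xv_1-\Gamma_{11}^\mu v_\mu-\gamma_{11},\tag{4}
$$

$$
\mathcal Lv:=\mathcal Tv+M_0v+M_1\partial_xv=\big(2\gamma_{12}-2k_1\gamma_{11},\ \gamma_{22}-(y+k_2)\gamma_{11}\big),\tag{5}
$$

where

$$
\mathcal Tv=\big(\partial_yv_1+\partial_xv_2,\ \partial_yv_2-y\,\partial_xv_1\big).\tag{6}
$$

Here $M_0$ is a smooth real matrix and $M_1\partial_xv=-(2k_1,k_2)\,\partial_xv_1$. In particular, $M_1$ and all its $x$-derivatives are $O(y_+^2)$, where $y_+=\max(y,0)$. For $\lambda\ge1$ we put

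$$
\langle y\rangle_\lambda=|y|+\lambda^{-2/3}.
$$

## 3 The Lower Bound

We use the single load problem of [9], with strains written as vectors in local orthonormal frames. A design is a pair of bounded, symmetric, positive semidefinite matrix fields $C$ and $D$, of orders three and two, such that

$$
\rho:=t\big(\operatorname{tr}C+\tfrac12\operatorname{tr}D\big)\le\rho^+,\qquad\int_\omega\rho\,dS\le V.\tag{7}
$$

The load is a force per unit area $F\in[L^2(\omega)]^3$, denoted by $tf$ in [9]. The compliance of a design is the supremum over $U\in\mathcal U$ of

$$
J((C,D),U)=\int_\omega F\cdot u\,dS-\frac12\int_\omega\Big(t\,\gamma^\top C\gamma+\frac{t^3}{12}\chi^\top C\chi+t\,\zeta^\top D\zeta\Big)dS.
$$

Let $\mathrm{opt}(F,V,\rho^+)$ be the infimum of the compliance over all designs. It is nonincreasing in $\rho^+$, and we write $\mathrm{opt}(F,V,\infty)$ for its limit.

The last integrand in $J$ is at most $2\rho E^2$. Maximizing over the multiples of a fixed state therefore shows that the compliance is at least

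$$
\Big(\int_\omega F\cdot u\,dS\Big)^2\Big/\Big(4\int_\omega\rho E^2\,dS\Big).\tag{8}
$$

**Theorem 1.** *Let $p_0\in\omega$ be an ordinary parabolic point. There are $c,t_0>0$ such that the following holds for $t<t_0$, all $V,\rho^+>0$, every choice of $\partial\omega_0$, and every load $F=\phi\,a_3$ with $\phi\ge0$ and $\int_\omega\phi\,dS=1$.*

*(i) Let $\phi$ be supported in a disc of radius $c\,t^{6/19}$ whose centre lies within distance $c\,t^{4/19}$ of $p_0$. Then*

$$
\mathrm{opt}(F,V,\infty)\ge\frac{c}{V}\,t^{-14/19}.
$$

*The same bound holds in three-dimensional linear elasticity on the body $\{p+za_3(p):p\in\omega,\ |z|<t/2\}$, supported on its lateral boundary. There it applies to every positive semidefinite field of elasticity tensors whose trace has integral at most $V$, and to every distribution of the load through the thickness.*

*(ii) Let $\phi$ be supported in the disc of radius $c\,t^{3/8}$ about $p_0$. Then*

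$$
\mathrm{opt}(F,V,\rho^+)\ge\frac{c}{\rho^+}\,t^{-9/8}.
$$

*Proof.* We use the coordinates $(x,y)$ with origin at $p_0$. A smooth field $v$ supported near $p_0$ is completed to a state in $\mathcal U$ by

$$
w=b_{11}^{-1}\big(\partial_xv_1-\Gamma^\mu_{11}v_\mu\big),\qquad\theta_\alpha=-\partial_\alpha w-b_\alpha^\mu v_\mu.\tag{9}
$$

Then $\zeta=0$ and $\gamma_{11}=0$, and (5) gives $|\gamma|\lesssim|\mathcal Lv|$. The quantities $\theta$, $\nabla\theta$ and $\chi$ are bounded by the derivatives of $v$ up to order three.

(i) Let $x_1$ be the $x$-coordinate of the centre of the disc, let $\lambda=t^{-6/19}$, and define

$$
P=\lambda^{1/6}e^{i\lambda(x-x_1)}\operatorname{Ai}(\lambda^{2/3}y),\qquad Q=i\lambda^{-1/6}e^{i\lambda(x-x_1)}\operatorname{Ai}'(\lambda^{2/3}y).
$$

The Airy equation $\operatorname{Ai}''(r)=r\operatorname{Ai}(r)$ gives

$$
\partial_xP=i\lambda P,\quad\partial_xQ=i\lambda Q,\quad\partial_yP=-i\lambda Q,\quad\partial_yQ=i\lambda yP.\tag{10}
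$$

The standard bounds for $\operatorname{Ai}$ and $\operatorname{Ai}'$ [14, Chapter 11] give

$$
|P|\lesssim\langle y\rangle_\lambda^{-1/4}e^{-\frac23\lambda y_+^{3/2}},\qquad|Q|\lesssim\langle y\rangle_\lambda^{1/4}e^{-\frac23\lambda y_+^{3/2}}.
$$

Thus $Q$, $yP$ and $P/\lambda$ are $O(1)$, while $P=O(\lambda^{1/6})$. From (10) we obtain

$$
\mathcal T(P,Q)=0,\qquad\mathcal T(Q,-yP)=(0,-P),\qquad\mathcal T\Big(0,\frac P{i\lambda}\Big)=(P,-Q).\tag{11}
$$

Fix a smooth cutoff $\eta$ that equals one near $p_0$ and has small support in $\omega$. By the first identity in (11),

$$
(\mathcal T+M_0)\big(\eta\,(P,Q)\big)=(r_1P,r_2P)+O(1),
$$

where $r_1=\partial_y\eta+(M_0)_{11}\eta$ and $r_2=-y\,\partial_x\eta+(M_0)_{21}\eta$. The other two identities remove the unbounded terms. Indeed, the field

$$
\tilde v=\eta\,(P,Q)+r_2\,(Q,-yP)-r_1\Big(0,\frac{P}{i\lambda}\Big)
$$

satisfies $(\mathcal T+M_0)\tilde v=O(1)$, since in the two added terms $M_0$ and the derivatives of $r_1,r_2$ multiply bounded fields. Moreover,

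$$
|M_1\partial_x\tilde v|\lesssim\lambda^{7/6}y_+^2\,e^{-\frac23\lambda y_+^{3/2}}\lesssim\lambda^{-1/6}.
$$

Put $v=\operatorname{Im}\tilde v$ and complete it by (9). Then $|\gamma|\lesssim1$. By (10), the derivatives of $v$ of order $j$ are $O(\lambda^{j+1/6})$. Hence

$$
|\theta|+|\nabla\theta|+|\chi|\lesssim\lambda^{19/6}=t^{-1},
$$

and so $E\lesssim1$. The deflection satisfies

$$
b_{11}w=\lambda^{7/6}\,\eta\,\cos\big(\lambda(x-x_1)\big)\operatorname{Ai}(\lambda^{2/3}y)+O(\lambda).
$$

For small $c$, the support of $\phi$ lies in $\{\lambda|x-x_1|\le1,\ \lambda^{2/3}|y|\le1\}$. Both $\cos$ and $\operatorname{Ai}$ are positive on $[-1,1]$. For small $t$ we therefore have $|\int F\cdot u\,dS|\gtrsim\lambda^{7/6}=t^{-7/19}$, and (8) proves the bound.

In the three-dimensional body we use the displacement $u+z\theta$. Its covariant strain components are

$$
\varepsilon_{\alpha\beta}=\gamma_{\alpha\beta}+z\chi_{\alpha\beta}+\tfrac12z^2\big(\partial_\alpha\theta\cdot\partial_\beta a_3+\partial_\beta\theta\cdot\partial_\alpha a_3\big),\qquad\varepsilon_{\alpha3}=\zeta_\alpha=0,\qquad\varepsilon_{33}=0.
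$$

They are $O(1)$, so the elastic energy is $O(V)$. The normal component of the displacement equals $w$ for every $z$, so the work of the load is unchanged. Maximizing over multiples gives the same bound.

(ii) Let $\delta=t^{1/4}$. Fix $\psi\in C_c^\infty(\mathbb R^2)$ with $\psi(X,Y)=X^2/2$ on $[-1,1]^2$, and put

$$
v=\big(\delta^{1/2}\psi_X,\ -\delta\,\psi_Y\big),\qquad(X,Y)=(\delta^{-3/2}x,\ \delta^{-1}y).
$$

Then $\mathcal Tv=(0,-\psi_{YY}-Y\psi_{XX})$ and $\mathcal Lv=O(1)$. The derivatives of $v$ up to order three are $O(\delta^{-4})=O(t^{-1})$. Hence $E\lesssim1$, and $E$ vanishes outside a set of area $O(\delta^{5/2})$. On the support of $\phi$ we have $b_{11}w=\delta^{-1}+O(1)$. By (8), the compliance is at least a constant times $\delta^{-9/2}/\rho^+=t^{-9/8}/\rho^+$. $\square$

## 4 The Upper Bound

In this section the shell is totally clamped, that is, $\partial\omega_0=\partial\omega$. We also assume:

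**(A)** *There is a smooth function $\kappa>0$ such that $\tau=\kappa K$ satisfies $d\tau(X)\ne0$ for every asymptotic vector $X$ at every point of $\overline\omega$.*

Equivalently, $|b(X,X)|+|d\tau(X)|>0$ for all unit tangent vectors over $\overline\omega$. By compactness, (A) persists under $C^3$-small smooth perturbations of the surface. After shrinking $\hat\omega$ we may assume that it holds on all of $\hat\omega$. It implies that $b$ never vanishes and that all parabolic points are ordinary.

**Theorem 2.** *Let the shell be totally clamped and satisfy (A). For all sufficiently small $t$, every $U\in\mathcal U$ with bounded strains satisfies*

$$
|u(p)|\lesssim t^{-1/3}\big(|K(p)|+t^{4/19}\big)^{-1/6}\,\|E(U)\|_{L^\infty(\omega)}\qquad(p\in\omega).\tag{12}
$$

*In particular, $\|u\|_\infty\lesssim t^{-7/19}\|E(U)\|_\infty$. If $K$ vanishes somewhere in $\omega$, the exponent $7/19$ cannot be lowered.*

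*Proof.* The last assertion follows from the state constructed for Theorem 1(i). To prove (12) we extend all states by zero to $\hat\omega$.

The set $\{K=0\}\cap\overline\omega$ is covered by finitely many disjoint curves as in Lemma 1, where the arcs are chosen to end outside $\overline\omega$. Around each curve we take a thin strip with coordinates $(x,y)$, $|y|<1$. For a closed curve we regard functions on the strip as periodic in $x\in\mathbb R$. For an arc the states vanish near both ends of the strip. We then extend them by zero to $x\in\mathbb R$ and cut off the coefficients near the ends.

Let $\Delta_\lambda$, $\lambda=1,2,4,\dots$, be smooth Littlewood–Paley projections in $x$ whose sum is the identity. The symbol of $\Delta_1$ is supported in $|\xi|\le2$, and for $\lambda\ge2$ that of $\Delta_\lambda$ is supported in $\lambda/2\le|\xi|\le2\lambda$. We use the standard product rule:

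**(P)** If $\|\Delta_\lambda f\|_\infty\le m_\lambda$ and $2^{-N}\le m_{2\lambda}/m_\lambda\le2^N$ for all $\lambda$, then $\|\Delta_\lambda(af)\|_\infty\le c_N\|a\|_{C^{N+1}}m_\lambda$.

It follows by summing over $\lambda'$ the estimate

$$
\|\Delta_\lambda(a\,\Delta_{\lambda'}f)\|_\infty\le c_N\|a\|_{C^{N+1}}\min(\lambda/\lambda',\lambda'/\lambda)^{N+1}\|\Delta_{\lambda'}f\|_\infty .
$$

The sizes of $P$ and $Q$ in Section 3 suggest the weighted quantity

$$
[v]_{\lambda,y}=\langle y\rangle_\lambda^{1/4}\|\Delta_\lambda v_1(\cdot,y)\|_\infty+\langle y\rangle_\lambda^{-1/4}\|\Delta_\lambda v_2(\cdot,y)\|_\infty.\tag{13}
$$

Suprema over $y$ are understood as essential suprema. The next two lemmas are proved in Appendix A.

**Lemma 2.** *For every integer $N\ge0$ there are $y_N,c_N>0$ with the following property. Let $v$ be a distribution supported in $|y|\le y_N$, periodic or compactly supported in $x$, with $\sup_{\lambda,y}[v]_{\lambda,y}<\infty$. Then*

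$$
\sup_{\lambda,y}\lambda^N[v]_{\lambda,y}\le c_N\sum_{j=0}^N\|\partial_x^j\mathcal Lv\|_\infty.
$$

**Lemma 3.** *Let $v$ be smooth on one of the strips, and let it vanish for $K<0$ and outside $\overline\omega$. If $e(v)$ is everywhere a multiple of $b$, then $v$ vanishes near $\{K=0\}$.*

We first bound $v$ in terms of $\gamma$ alone. In Steps 1 to 3, $v\in W^{1,4}\subset C^{1/2}$ is supported in $\overline\omega$, and $\gamma=e(v)-wb$ is bounded for some function $w$.

*Step 1: away from the parabolic line.* On $\{K<0\}$ normalize the two asymptotic fields by $d\tau(X_\pm)=1$. Since $b(X_\pm,X_\pm)=0$,

$$
X_\pm\big(v\cdot X_\pm\big)=\gamma(X_\pm,X_\pm)+v\cdot\nabla_{X_\pm}X_\pm .
$$

Fix $\epsilon>0$ and follow $X_\pm$ backwards from a point of $\overline\omega\cap\{\tau\le-\epsilon\}$. The function $\tau$ decreases at unit speed, so the curve eventually leaves $\overline\omega$, and there $v=0$. We integrate along the curve and estimate the right side. The resulting inequality holds for almost every curve, and by continuity for every curve. Since $X_+,X_-$ form a basis, the function $m(r)=\sup_{\{\tau\le r\}}|v|$ satisfies

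$$
m(r)\le c_\epsilon\int_{\min_{\overline\omega}\tau}^{r}\big(\|\gamma\|_\infty+m(r')\big)\,dr'\qquad\big(\min\nolimits_{\overline\omega}\tau\le r\le-\epsilon\big).
$$

Gronwall's inequality yields

$$
\sup_{\{\tau\le-\epsilon\}}|v|\le c_\epsilon'\|\gamma\|_\infty.\tag{14}
$$

Let $\pi$ be the pointwise orthogonal projection of symmetric tensors onto $b^\perp$, so that $\pi e(v)=\pi\gamma$. On $\{K>0\}$ the operator $\pi e$ is elliptic. Indeed, the symmetrized product of two nonzero covectors is nonzero and has nonpositive determinant, so it is not a multiple of the definite form $b$. Interior $L^4$ estimates and the Sobolev embedding give, for compact $Z\subset\{K>0\}$,

$$
\sup_Z|v|\le c_Z\big(\|\gamma\|_\infty+\|v\|_{H^{-1}}\big).\tag{15}
$$

Negative Sobolev norms are taken in the global chart of $\hat\omega$.

*Step 2: across the parabolic line.* Take $y_0$ from Lemma 2, smaller than the half-width of every strip. Let $\eta(y)$ be a cutoff supported in $|y|<y_0$ and equal to one for $|y|\le y_0/2$. Let $\omega'$ be $\overline\omega$ without the strips $|y|<y_0/4$. This is a compact set on which $K\neq0$.

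Since $v\in C^{1/2}$, the supremum of $[\eta v]_{\lambda,y}$ is finite. Also $\mathcal L(\eta v)=\eta\,\mathcal Lv+\eta'v$. Lemma 2 with $N=0$, together with (5), (14) and (15), gives

$$
\|v\|_*:=\sup_{\omega'}|v|+\sum_{\text{strips}}\sup_{\lambda,y}[\eta v]_{\lambda,y}\lesssim\|\gamma\|_\infty+\|v\|_{H^{-1}}.\tag{16}
$$

*Step 3: removal of the last term.* We claim that

$$
\|v\|_*\lesssim\|\gamma\|_\infty.\tag{17}
$$

Otherwise, by (16), there are fields $v^{(j)}$ with $\|v^{(j)}\|_{H^{-1}}=1$, $\|\gamma^{(j)}\|_\infty\to0$ and $\|v^{(j)}\|_*\lesssim1$. Then $\|\Delta_\lambda(\eta v^{(j)})\|_\infty\lesssim\lambda^{1/6}$, so the sequence is bounded in $H^{-1/2}$. A subsequence converges in $H^{-1}$ to some $v\neq0$. This limit is supported in $\overline\omega$ and satisfies $\pi e(v)=0$ and $\|v\|_*<\infty$. It vanishes on $\{K<0\}$ by (14), and it is smooth on $\{K>0\}$ by ellipticity.

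For each $N$ choose a cutoff $\eta_N(y)$ that equals one near zero and is supported in $|y|<\min(y_N,y_0/2)$. Then $\mathcal L(\eta_Nv)=\eta_N'v$ is smooth. Lemma 2 shows that every $x$-derivative of $v$ is bounded near $y=0$. The equation $\mathcal Lv=0$ expresses $y$-derivatives through $x$-derivatives, so $v$ is smooth. By Lemma 3, its support is a compact subset of $\{K>0\}$.

A solution of a homogeneous elliptic system of two real first order equations with smooth coefficients, on a connected plane domain, vanishes identically if it vanishes on an open set [16]. The support of $v$ is therefore a union of components of $\{K>0\}$, and so it is open as well as compact. Since $\hat\omega$ is connected and not compact, $v=0$. This contradiction proves (17).

*Step 4: the bending strain.* Now let $U\in\mathcal U$ with $E\le1$. Tangential fields of class $H^1$ supported in $\overline\omega$ satisfy Korn's inequality $\|v\|_{W^{1,4}}\lesssim\|e(v)\|_{L^4}$. Since $w\in H^1\subset L^4$, the three lines of (1) give in turn $v\in W^{1,4}$, $\theta\in W^{1,4}$ and $w\in W^{1,\infty}$. In particular (17) applies. With $W=1+\|w\|_\infty$ we obtain

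$$
\|v\|_{C^{1/2}}\lesssim\|v\|_{W^{1,4}}\lesssim W,\qquad\|\theta\|_\infty\lesssim t^{-1}+W.\tag{18}
$$

In any fixed chart, (1) gives

$$
\partial_1w=2\zeta_1-\theta_1-b_1^\mu v_\mu,\qquad\partial_1\theta_1=\chi_{11}+\partial_1(b_1^\mu v_\mu)+O(|u|+|\theta|).
$$

Consequently

$$
\partial_1^2w=\partial_1H_1+H_0,\qquad|H_1|\lesssim W,\quad|H_0|\lesssim t^{-1}+W.\tag{19}
$$

*Step 5: interpolation.* For $|y|\le y_0/2$ we now have two bounds,

$$
\|\Delta_\lambda w(\cdot,y)\|_\infty\lesssim\lambda\langle y\rangle_\lambda^{-1/4},\qquad\|\Delta_\lambda w(\cdot,y)\|_\infty\lesssim\frac1{t\lambda^2}+\frac W\lambda .
$$

The first follows from (4), (17) and (P), and the second from (19). We sum the first over $\lambda\le\Lambda$ and the second over $\lambda>\Lambda$. For every $\Lambda\ge1$ this gives

$$
|w|\lesssim\Lambda\big(|K|+\Lambda^{-2/3}\big)^{-1/4}+\frac1{t\Lambda^2}+\frac W\Lambda.\tag{20}
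$$

For large $\Lambda$, inequality (20) also holds on the rest of $\overline\omega$. To see this, cover that set by finitely many charts in which $b_{11}\ne0$ and in which (17) gives $|v|\lesssim1$. Let $\varphi$ be an even mollifier of width $1/\Lambda$ in the first coordinate. Formula (4) is valid in every chart and gives $|\varphi*w|\lesssim\Lambda$. Moreover $w-\varphi*w=\psi*\partial_1^2w$, where $\psi$ has compact support, $\|\psi\|_{L^1}\lesssim\Lambda^{-2}$ and $\|\psi'\|_{L^1}\lesssim\Lambda^{-1}$. Now (19) gives (20).

Take $\Lambda=t^{-6/19}$ in (20). Then $W\lesssim t^{-7/19}+t^{6/19}W$, and hence $W\lesssim t^{-7/19}$ for small $t$. This is the required bound for $w$ where $|K|\le t^{4/19}$. At the other points take $\Lambda=t^{-1/3}|K|^{1/12}\ge t^{-6/19}$, which gives

$$
|w|\lesssim t^{-1/3}|K|^{-1/6}+t^{-1/19}\lesssim t^{-1/3}|K|^{-1/6}.
$$

Finally, $|v|\lesssim1$ on $\omega'$. For $|y|\le y_0/2$, the estimates (17) and (18) give

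$$
|v|\lesssim\sum_\lambda\min\big(\lambda^{1/6},W\lambda^{-1/2}\big)\lesssim W^{1/4}\lesssim t^{-1/3}.
$$

This proves (12). $\square$

We now pass from displacements to designs.

**Theorem 3.** *Let the shell be totally clamped and satisfy (A). For all sufficiently small $t$, all $V>0$ and all $F\in[L^2(\omega)]^3$,*

$$
\mathrm{opt}(F,V,\infty)\lesssim\frac{t^{-2/3}}V\bigg(\int_\omega\frac{|F|\,dS}{(|K|+t^{4/19})^{1/6}}\bigg)^2\le\frac{t^{-14/19}}V\,\|F\|_{L^1}^2.\tag{21}
$$

*If $K$ vanishes somewhere in $\omega$, then the supremum of $\mathrm{opt}(F,V,\infty)$ over $\|F\|_{L^1}\le1$ lies between two positive constant multiples of $t^{-14/19}/V$.*

*Proof.* Fix $t$. For each finite $\rho^+$, the functional $J$ has a saddle point [9, Theorem 1]. Let $U_j$ be its state for $\rho^+=j$. Given a bounded function $\rho\ge0$ with $\int\rho\,dS\le V$, let $C$ and $D$ be $\rho/(4t)$ times the identity. This design has density $\rho$. For $j\ge\|\rho\|_\infty$, the saddle point property gives

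$$
0\le\mathrm{opt}(F,V,\infty)\le\int_\omega F\cdot u_j\,dS-\frac18\int_\omega\rho\,E(U_j)^2\,dS.\tag{22}
$$

For a clamped Naghdi shell, $\|E(U)\|_{L^2}$ is equivalent to the $H^1$ norm, with constants depending on $t$ [3]. Choosing $\rho$ constant in (22) shows that $(U_j)$ is bounded in $H^1$. Let $U$ be a weak limit of a subsequence. By weak lower semicontinuity, (22) holds for $U$ and every $\rho$ as above. Optimizing over $\rho$ shows that $E(U)$ is bounded and that

$$
\mathrm{opt}(F,V,\infty)\le\int_\omega F\cdot u\,dS-\frac V8\|E(U)\|_\infty^2 .
$$

We insert (12) and maximize over the number $\|E(U)\|_\infty$. This gives (21). The last assertion follows from (21) and Theorem 1(i). $\square$

Inequality (21) also locates the weakest part of the shell. A unit load at a fixed distance from the parabolic line has optimal compliance $O(t^{-2/3}/V)$. If $|K|/t^{4/19}\to\infty$ uniformly on the support of the load, the optimal compliance is $o(t^{-14/19}/V)$. By Theorem 1(i), the full order $t^{-14/19}/V$ persists up to distance $c\,t^{4/19}$ on either side of the line.

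The upper bound needs a large value of $\rho^+$. For the loads in Theorem 1(ii), compliance of order $t^{-14/19}/V$ is possible only if $\rho^+\gtrsim V\,t^{-59/152}$. We do not claim that this size is sufficient.

## 5 Examples

**Example 1.** Consider the graph of $\frac12x^2+\frac16y^3$ over a bounded Lipschitz domain that meets $\{y=0\}$. Here $b$ is a positive multiple of $dx^2+y\,dy^2$, and $K$ is a positive multiple of $y$. The direction $\partial_x$ is never asymptotic, so (A) holds with $\tau=y$. If the shell is totally clamped, the loads of Theorem 1(i) have $\mathrm{opt}(F,V,\infty)$ of exact order $t^{-14/19}/V$.

**Example 2.** Consider the bell-shaped dome of height $e^{-r^2/2}$ over a disc $r<R$ with $R>1$, clamped along its rim. Its Gaussian curvature is a positive multiple of $\tau=1-r^2$. Asymptotic directions exist only for $r\ge1$, and the parallels are not asymptotic. Thus (A) holds for this dome and for its $C^3$-small smooth perturbations, which need not be symmetric.

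Apply a unit normal force on the circle $r=1$, as in Theorem 1(ii). Every design of uniform density has compliance at least of order $t^{-9/8}/V$. With $\rho^+$ large enough, Free Material Optimization lowers this to order $t^{-14/19}/V$. No laminate or three-dimensional arrangement within the same thickness and the same trace budget achieves a lower order.

## A Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* Put $n=K$. Near $\Sigma$, the tangent $T$ of the level curves of $n$ satisfies $b(T,T)\ne0$. The line field that is $b$-orthogonal to $T$ is therefore smooth and transversal to these curves. Extend a parameter $s$ on $\{n=0\}$ so that it is constant along this line field. Then $b$ is diagonal in $(s,n)$, and its determinant is a positive multiple of $n$. This gives the first form in (3).

For $n<0$ write $n=-r^2$. The asymptotic curves satisfy $ds/dr=\pm2r^2\sqrt{k(s,-r^2)}$. For small $r$ of either sign, let $\sigma(s,r)$ be the smooth solution of

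$$
\partial_r\sigma=2r^2\sqrt{k(s,-r^2)}\;\partial_s\sigma,\qquad\sigma(s,0)=s.
$$

The functions $\sigma(s,r)$ and $\sigma(s,-r)$ are constant along the two families of asymptotic curves, respectively. Also $\sigma=s+\frac23\sqrt{k(s,0)}\,r^3+O(r^4)$.

By Whitney's theorem, a smooth function that is even in $r$ is a smooth function of $r^2$ and the remaining variables [18]. Splitting $\sigma$ into even and odd parts therefore gives

$$
\sigma(s,r)=x(s,-r^2)+\tfrac23r^3g(s,-r^2).
$$

Here $x$ and $g$ are smooth on both sides of $n=0$, with $x(s,0)=s$ and $g>0$. For a closed curve, $x-s$ and $g$ can be taken periodic. Put $y=n\,g^{2/3}$. Then $(x,y)$ are coordinates near $\Sigma$, and $\sigma(s,\pm r)=x\pm\frac23(-y)^{3/2}$ for $r\ge0$. For $y<0$, the form $b$ is proportional to the product of the differentials of these two functions, which is $dx^2+y\,dy^2$. This gives the second form in (3). $\square$

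*Proof of Lemma 2.* We first prove an estimate for $\mathcal T$. Let $v$ be supported in $|y|<1$, put $G=\mathcal Tv$, and suppose that $\Delta_\lambda v$ and $\Delta_\lambda G$ are bounded. We claim that

$$
[v]_{\lambda,y}\lesssim\int_{-1}^1e^{-\lambda d(y,z)/7}\,[G]_{\lambda,z}\,dz,\qquad d(y,z)=\big|y_+^{3/2}-z_+^{3/2}\big|.\tag{23}
$$

For $\lambda=1$ this follows from Gronwall's inequality, because $\partial_x$ is bounded in the maximum norm on functions with frequencies in $[-2,2]$.

Let $\lambda\ge2$. Since $\mathcal T$ has real coefficients, it suffices to treat frequencies $\xi>0$. After a Fourier transform in $x$ the system reads

$$
\partial_y\hat v=\begin{pmatrix}0&-i\xi\\ i\xi y&0\end{pmatrix}\hat v+\hat G.
$$

The homogeneous system has the solution

$$
\mathsf A(y)=\big(\xi^{1/6}\operatorname{Ai}(\xi^{2/3}y),\ i\xi^{-1/6}\operatorname{Ai}'(\xi^{2/3}y)\big),
$$

and a second solution $\mathsf B$ formed in the same way from $\operatorname{Bi}$. Their determinant is $i/\pi$. Since $v$ vanishes near $y=\pm1$, variation of constants gives

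$$
\frac i\pi\,\hat v(y)=\mathsf A(y)\int_{-1}^y\det\big(\hat G(z),\mathsf B(z)\big)\,dz-\mathsf B(y)\int_y^1\det\big(\mathsf A(z),\hat G(z)\big)\,dz.\tag{24}
$$

In both terms, $\mathsf A$ is evaluated at the larger of $y,z$ and $\mathsf B$ at the smaller.

We use the Airy asymptotics in the following form [14, Chapter 11]. Let $j\in\{0,1\}$. For $r\ge1$, the functions $\operatorname{Ai}^{(j)}(r)$ and $\operatorname{Bi}^{(j)}(r)$ have the forms $e^{-\frac23r^{3/2}}a(r)$ and $e^{\frac23r^{3/2}}a(r)$, respectively. For $r\le-1$, each is a sum of two terms $e^{\pm\frac23i|r|^{3/2}}a(r)$. All these amplitudes satisfy $|a^{(l)}(r)|\lesssim|r|^{j/2-1/4-l}$ for $l\le2$.

For $r=\xi^{2/3}y$, the exponent $|r|^{3/2}=\xi|y|^{3/2}$ is linear in $\xi$. Hence, on $\lambda/4\le\xi\le4\lambda$, each of $\langle y\rangle_\lambda^{1/4}\mathsf A_1(y)$ and $\langle y\rangle_\lambda^{-1/4}\mathsf A_2(y)$ is a sum of at most two terms

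$$
e^{-\frac23\xi y_+^{3/2}}\,e^{ih\xi}\,m(\xi/\lambda).
$$

Here $h$ is real and independent of $\xi$, and $m$ is bounded in $C^2[\frac14,4]$ uniformly in $y$ and $\lambda$. For $\lambda^{2/3}|y|>4$ this follows from the asymptotics. Otherwise it holds with $h=0$, by smoothness of the Airy functions. The same statement holds for $\mathsf B$, with the opposite sign in the real exponent.

After inserting the weights of (13), every Fourier multiplier in (24) is thus a sum of at most four terms $e^{-\frac23\xi d}e^{ih\xi}m(\xi/\lambda)$, with $d=d(y,z)$. We may multiply these by a smooth cutoff in $\xi/\lambda$ that is supported in $(\frac14,4)$ and equals one on $[\frac12,2]$. The factor $e^{ih\xi}$ is a translation. The remaining factor has an inverse Fourier transform with $L^1$ norm

$$
\lesssim(1+\lambda d)^2e^{-\lambda d/6}\lesssim e^{-\lambda d/7}.
$$

This proves (23).

We now pass from $\mathcal T$ to $\mathcal L$, allowing constants to depend on $N$. For $\Lambda\ge1$ put

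$$
\nu_\lambda=\min(\lambda,\Lambda)^N,\qquad R=\sup_{\lambda,y}\nu_\lambda[v]_{\lambda,y}<\infty,\qquad R_0=\sum_{j\le N}\|\partial_x^j\mathcal Lv\|_\infty,
$$

and assume $R_0<\infty$. By (13),

$$
\|\Delta_\lambda v(\cdot,z)\|_\infty\lesssim R\,\nu_\lambda^{-1}\langle z\rangle_\lambda^{-1/4}.
$$

The same bound with an extra factor $\lambda$ holds for $\partial_xv$. Rule (P) applies to both bounds, uniformly in $z$ and $\Lambda$. Since $M_1$ and its $x$-derivatives are $O(z_+^2)$, it gives

$$
\nu_\lambda[M_0v+M_1\partial_xv]_{\lambda,z}\lesssim R\,\langle z\rangle_\lambda^{-1/2}(1+\lambda z_+^2)\le R\big(|z|^{-1/2}+\lambda z_+^{3/2}\big).
$$

Also $\nu_\lambda[\mathcal Lv]_{\lambda,z}\lesssim R_0|z|^{-1/4}$. We insert $G=\mathcal Lv-M_0v-M_1\partial_xv$ into (23). The integral extends only over $|z|\le y_N$, and the substitution $z'=\lambda z^{3/2}$ shows that

$$
\int_0^{y_N}\lambda z^{3/2}e^{-\lambda d(y,z)/7}\,dz\lesssim y_N .
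$$

Thus $R\lesssim R_0+y_N^{1/2}R$, with a constant independent of $y_N$ and $\Lambda$. For small $y_N$ we conclude that $R\lesssim R_0$. Letting $\Lambda\to\infty$ proves the lemma. $\square$

*Proof of Lemma 3.* We use the coordinates $(s,n)$ and write $v_1,v_2$ for the components of $v$ in them. By (3),

$$
\partial_nv_1+\partial_sv_2=O(|v|),\qquad\partial_nv_2-nk\,\partial_sv_1=O(|v|).
$$

For $n>0$ put $f=\sqrt{nk}\,v_1+iv_2$. This function vanishes to infinite order at $n=0$, and $|v|\lesssim n^{-1/2}|f|$. The two equations give $\partial_nf=i\sqrt{nk}\,\partial_sf+O(|f|/n)$. With

$$
\sigma=\log n,\qquad h=n^{3/2}\sqrt k,\qquad\mathcal A=i\big(h\,\partial_s+\tfrac12(\partial_sh)\big),
$$

this becomes

$$
|\partial_\sigma f-\mathcal Af|\lesssim|f|.\tag{25}
$$

The operator $\mathcal A$ is symmetric in $L^2(ds)$. We have $\partial_\sigma h=qh$ with $q=\frac32+O(n)$, and so

$$
\partial_\sigma\mathcal A=q\mathcal A+\tfrac i2h\,(\partial_sq).
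$$

Choose a small $n_0>0$ such that $1\le q\le2$ for $n\le2n_0$. Let $\eta(n)$ be a cutoff that equals one for $n\le n_0$ and zero for $n\ge2n_0$. For $N>1$ put $g=n^{-N}\eta f$, and take norms in $L^2(ds\,d\sigma)$. Integration by parts produces no boundary terms and gives

$$
\begin{aligned}
\|\partial_\sigma g+(N-\mathcal A)g\|^2&=\|\partial_\sigma g\|^2+\|(N-\mathcal A)g\|^2+\operatorname{Re}(qg,\mathcal Ag)\\
&\ge\|(N-\mathcal A)g\|^2+N\|g\|^2-2\|g\|\,\|(N-\mathcal A)g\|\\
&\ge(N-1)\|g\|^2.
\end{aligned}
$$

The function on the left equals $n^{-N}(\partial_\sigma-\mathcal A)(\eta f)$. By (25),

$$
\sqrt{N-1}\,\|g\|\lesssim\|g\|+n_0^{-N},
$$

with a constant independent of $N$. Hence $\|(n_0/n)^N\eta f\|$ remains bounded as $N\to\infty$. This forces $f=0$, and thus $v=0$, for $0<n<n_0$. $\square$
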